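# Minimax Hazard Regression with Network Sieves under Interval Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a conditional log-hazard function from $n$ interval-censored observations. The function is a one-hidden-layer network in time and $k$ covariates, with arbitrary width and bounded total output weight. The covariate distribution is arbitrary. The inspection times are recorded, are conditionally independent of the survival time, and have unknown densities bounded above and below.

For sigmoid networks and current status data, the minimax squared $L^2$-error has exact order $(k\log(en/k)/n)^{1/3}$ for all $k\le n$. With about $J$ inspections per subject and fixed $k$, it has exact order $n^{-(k+2)/(2k+3)}+(\log n/(nJ^2))^{1/3}$. For fixed $k$ we also find the current status rate for radial basis function networks and the minimax exponents for ReLU networks. Maximum likelihood over the whole sigmoid class misses the current status rate by a power of $n$ when $k\ge7$.

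## 1 Introduction

This paper determines how well a conditional log-hazard function of neural network type can be estimated when the survival time itself is never observed. The model consists of

$$\begin{aligned}&T\ge0&&\text{a survival time,}\\&X\in\mathcal X:=[0,1]^k&&\text{a vector of covariates,}\\&0=U_0<U_1<\dots<U_M\le1&&\text{inspection times, where }M\text{ may be random.}\end{aligned}$$

For each of $n$ iid subjects we observe $X$, all inspection times and the indicators $1_{\{T\le U_l\}}$. This is *mixed case interval censoring* [SY]. The case $M=1$ gives *current status data*.

Let $\alpha_0(t,x)$ be the conditional log-hazard function of $T$ on $\mathcal T:=[0,1]$. To a bounded function $\alpha$ belong the cumulative hazard, distribution function and density

$$H_\alpha(t,x):=\int_0^te^{\alpha(u,x)}du,\qquad F_\alpha:=1-e^{-H_\alpha},\qquad f_\alpha:=e^{\alpha-H_\alpha}.$$

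Let $\mu$ be the product of Lebesgue measure on $\mathcal T$ and $P^X$, and let $\|\cdot\|_p$ be the norm of $L^p(\mu)$. Since $\alpha=\log f_\alpha-\log(1-\int_0^tf_\alpha)$, functions bounded by $B$ satisfy

$$\|\alpha-\alpha'\|_p\asymp\|f_\alpha-f_{\alpha'}\|_p\qquad(p=1,2),\tag{1}$$

with constants depending on $B$. For such functions, $\|\alpha-\alpha_0\|_2^2$ and $\|\alpha-\alpha_0\|_1$ are equivalent to the two error measures of Döhler [D] with follow-up until time 1.

For right-censored data, [D] proves consistency of maximum likelihood over sieves generated by a Vapnik–Červonenkis (VC) class. Rates were obtained in [DR]. It is suggested in [D] that the method extends to other kinds of censoring. Interval censoring raises a new difficulty: the likelihood involves only $H_\alpha$, so $\alpha_0$ must be recovered by differentiation.

Without covariates, smooth hazards are estimated from current status data in [GJW]. With covariates, [P] and [WZ] give rates for the conditional *distribution function* over smoothness classes, and [WZSCD] fits a network to the hazard. We know of no minimax rate for the conditional hazard. In particular, it was not clear whether the dimension-free exponents of network regression [Ba] survive the differentiation.

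A bound for the distribution function does not settle this question. In high dimension its squared error over sigmoid networks is about $n^{-1/2}$. An oscillation of the hazard of duration $w$ has squared norm of order $w$, but changes $F_\alpha$ by only $w^3$ in squared norm. This reasoning gives an exponent near $1/6$, and Theorem 11 shows that maximum likelihood over the whole class does no better as $k\to\infty$.

Under the two conditions below, the minimax exponent for sigmoid networks of bounded weight is $1/3$ in every dimension. This is the exponent for recovering a function of bounded variation of *one* variable from its integral in white noise [dAM].

**Condition 1**
*$T$ and the inspection times are conditionally independent given $X$.*

Fix $J\in\mathbb N$ and put $I_0:=\{0\}$ and $I_j:=((j-1)/J,j/J]$. We call $(U_{l-1},U_l]$ the *$j$-th regular interval* if $U_{l-1}\in I_{j-1}$ and $U_l\in I_j$. For each $j$ there is at most one.

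**Condition 2**
*For $j=1,\dots,J$, the conditional sub-distribution of the endpoints of the $j$-th regular interval given $X=x$ has a density $q_j(\cdot,\cdot\,|x)$ with respect to the uniform distribution on $I_{j-1}\times I_j$. For a constant $\kappa\in(0,1]$ we have $\kappa\le q_j\le1/\kappa$.*

For current status data and $J=1$, this says that the inspection density is bounded above and below. The condition holds with $\kappa=1$ for the *uniform schedule*, in which $U_1,\dots,U_J$ are uniform on $I_1,\dots,I_J$ and independent of each other and of $(T,X)$. It holds with $\kappa=e^{-2}$ for Poisson inspections of rate $J$. The $q_j$ are unknown and need not be continuous in any argument.

The next lemma is our substitute for the likelihood. A dot denotes the time derivative. For absolutely continuous $g$ put

$$(Ag)(v):=g(j/J)-\dot g(v)/J\qquad(v\in I_j).$$

Operators in time act on functions of $(t,x)$ at fixed $x$.

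**Lemma 1**
*Let $g(1)=0$ and $d\in L^1(\mathcal T)$. For the uniform schedule,*
$$\sum_{j=1}^J\mathbb E\Big[(Ag)(U_j)\int_{U_{j-1}}^{U_j}d(t)\,dt\Big]=\int_0^1g(t)d(t)\,dt.$$

**Proof** Let $t_j:=j/J$ and $t\in I_j$. We compute the coefficient of $d(t)$ on the left. The $j$-th term contributes
$$J\int_t^{t_j}Ag=J(t_j-t)g(t_j)-g(t_j)+g(t).$$
For $j<J$ we have $\mathbb E(Ag)(U_{j+1})=g(t_j)$, so the next term contributes $J(t-t_{j-1})g(t_j)$. For $j=J$ there is no next term, and this expression is zero. The two contributions add up to $g(t)$. □

## 2 Rates for Network Sieves

We keep the covering condition of [D] and add a condition on the time variable. Let $N(\eta,\mathcal U)$ be the supremum, over all probability measures $Q$, of the $L^2(Q)$-covering numbers of $\mathcal U$. A uniformly bounded class has *entropy exponent* $\gamma\in(0,2)$ if $\log N(\eta,\mathcal U)\le C\eta^{-\gamma}$.

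**Condition 3**
*$\mathcal F_0$ is a class of functions $h:\mathcal T\times\mathcal X\to[0,1]$ such that*

a) *for some $V\ge1$ we have $N(\eta,\mathcal F_0)\le(2/\eta)^V$ for all $0<\eta\le1$;*

b) *$h(\cdot,x)$ has total variation at most 2 for all $h$ and $x$.*

**Definition 4 (Networks)**
Let $m:=k+1$ and $z=(t,x)$. We consider three classes $\mathcal F_0$, each including the constant 1.

- *Sigmoid units* are $\sigma(a\cdot z+b)$ with $a\in\mathbb R^m$, $b\in\mathbb R$. Here $\sigma$ is a fixed distribution function on $\mathbb R$.
- *Radial units* are $\chi(\|Dz+b\|)$ with $D\in\mathbb R^{m\times m}$, $b\in\mathbb R^m$. Here $\chi:\mathbb R_+\to[0,1]$ is fixed, decreasing, continuous and nonzero, with $\int\chi(\|z\|)dz<\infty$.
- *ReLU units* are $(a\cdot z+b)_+$ with $\|a\|_1+|b|\le1$.

**Definition 5**
For $B>0$, the networks of *weight* at most $B$ are
$$\mathcal N(B):=\Big\{\sum_{l=1}^Kc_lh_l\ \Big|\ K\in\mathbb N,\ h_l\in\mathcal F_0,\ \sum_l|c_l|\le B\Big\}.$$
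The minimax risk is $\mathcal M_p(n,J):=\inf_{\hat\alpha}\sup\mathbb E\|\hat\alpha-\alpha_0\|_p^p$. The supremum is over $\alpha_0\in\mathcal N(B)$, all $P^X$, and all inspection distributions satisfying Conditions 1 and 2.

The risk of a bounded estimator is $L^2(\mu)$-continuous in $\alpha_0$ on uniformly bounded sets. We may therefore replace $\mathcal N(B)$ by its $L^2(\mu)$-closure in the supremum. We disregard questions of measurability, which disappear for the three examples if all parameters are taken rational.

**Remark 6**
*All three examples satisfy Condition 3, the sigmoid units with $V\le Ck$ for an absolute constant $C$. For sigmoid units, $\mathcal N(B)$ has entropy exponent $2m/(m+1)$. For ReLU units it has every entropy exponent $\gamma>2m/(m+3)$.*

**Proof** Each unit is a fixed monotone function of an affine or a convex quadratic function. This gives b). It also gives a), by Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7 in [vdV-W].

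Half-spaces cut $O(N^m)$ subsets out of $N$ points. By Haussler's packing lemma ([M], Lemma 5.14), their indicators have covering numbers $O(\eta^{-2m})$. The closed convex hull of a bounded class with covering numbers $O(\eta^{-v})$ has entropy exponent $2v/(v+2)$ ([vdV-W], Theorem 2.6.9). The second claim follows because sigmoid units are mixtures of such indicators.

By [S], a ReLU network of bounded weight can be approximated uniformly within $O(K^{-1/2-3/(2m)})$ by one with $K$ units and bounded weight. Discretizing its parameters gives entropy $O(\eta^{-2m/(m+3)}\log(2/\eta))$. □

**Theorem 7 (General upper bound)**
*Let Condition 3 hold with $V\le n$. Put $\ell:=(V/n)\log(en/V)$ and $r_n:=\sqrt{V/n}$. Then for all $J$*
$$\mathcal M_2(n,J)\le C\big(r_n+(\ell/J^2)^{1/3}\big),\qquad\mathcal M_1(n,J)\le C\big(\sqrt{r_n}+(\ell/J^2)^{1/5}\big),$$
*where $C$ depends only on $B$ and $\kappa$. If $\mathcal N(B)$ has entropy exponent $\gamma$, the same holds with $r_n:=n^{-2/(2+\gamma)}$ and a constant that also depends on $\mathcal F_0$, $V$ and $\gamma$.*

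Condition 3 b) cannot simply be omitted. Take $\mathcal F_0=\{1,h\}$ with $h=1_{\{\sin(t/x_1)>0\}}$. Let $\alpha=b_1h-b_2(1-h)$, where $b_1,b_2>0$ are small and $e^{b_1}+e^{-b_2}=2$. If $X\equiv x$ and $x_1\downarrow0$, then $F_\alpha$ converges uniformly to the distribution function belonging to the zero function $\mathbf 0$, while $\|\alpha\|_2\ge\min(b_1,b_2)$. Thus the VC property alone does not give uniform consistency.

**Theorem 8 (Current status data)**
*For sigmoid units and all $1\le k\le n$,*
$$\mathcal M_2(n,1)\asymp\Big(\frac{k\log(en/k)}n\Big)^{1/3},\qquad\Big(\frac kn\Big)^{1/5}\lesssim\mathcal M_1(n,1)\lesssim\Big(\frac{k\log(en/k)}n\Big)^{1/5},$$
*with constants depending only on $B$ and $\kappa$. For radial units the same holds with constants that also depend on $k$ and $\chi$.*

In the next three theorems, $k$, $B$, $\kappa$ and the units are fixed.

**Theorem 9 (Several inspections)**
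*For sigmoid units, uniformly in $n\ge2$ and $J\ge1$,*
$$\mathcal M_2(n,J)\asymp n^{-\frac{k+2}{2k+3}}+\Big(\frac{\log n}{nJ^2}\Big)^{1/3}.$$

**Theorem 10 (ReLU networks)**
*Let $\psi(n,J):=n^{-\frac{k+4}{2k+5}}+(nJ^2)^{-\frac{k+4}{2k+7}}$. For ReLU units and every $\varepsilon>0$, uniformly in $n$ and $J$,*
$$\psi(n,J)\lesssim\mathcal M_2(n,J)\lesssim n^\varepsilon\psi(n,J).$$

All lower bounds hold for the uniform schedule, which for $J=1$ gives current status data. The first terms in Theorems 9 and 10 remain lower bounds when $T\wedge1$ is observed exactly. In the second terms, $J$ inspections act like a $J^2$-fold sample size.

For sigmoid networks, the rate for exact observation is therefore reached precisely when $J\gtrsim n^{(k+3)/(4k+6)}\sqrt{\log n}$. For ReLU networks, a single inspection already gives squared error $o(n^{-1/2})$ in every fixed dimension.

**Theorem 11 (Maximum likelihood is not minimax)**
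*Consider sigmoid units with $k\ge7$, uniform $X$ and the uniform schedule with $J=1$. Let $\tilde\alpha$ maximize the log-likelihood over $\mathcal N(B)$ up to an additive error 1. Then for every $\varepsilon>0$ and all large $n$,*
$$\sup_{\alpha_0\in\mathcal N(B)}\mathbb E\|\tilde\alpha-\alpha_0\|_2^2\ge n^{-\frac{k+7}{6k+3}-\varepsilon}.$$

The exponent $(k+7)/(6k+3)$ is below $1/3$ and tends to $1/6$. The theorem makes no claim about penalized likelihood or about sieves with other bounds on width or weight.

We now construct the estimator that attains the upper bounds. It uses one of two operators $\mathsf K$. For $0<w\le1/2$ and $\pi(t):=(4t-3)_+$ let
$$S_wd(t):=\frac{1_{[0,1-w]}(t)}w\int_t^{t+w}d,\qquad\mathsf K_wd(t):=\frac1w\int_{t-w}^tS_wd,\qquad\mathsf K_*d:=d-\pi\cdot(d\circ\pi).$$
The operator $\mathsf K_*$ is used only for ReLU units. Both operators satisfy $\mathsf Kd(1)=0$.

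For $\theta=(\alpha,\alpha')\in\mathcal N(B)^2$ put
$$d_\theta:=f_{\alpha'}-f_\alpha,\qquad g_\theta:=\mathsf Kd_\theta,\qquad e(\theta):=\int d_\theta g_\theta\,d\mu.$$
Fubini's theorem and the inequality $\|\pi\cdot(d\circ\pi)\|_2\le\frac12\|d\|_2$ give
$$e(\theta)=\|S_wd_\theta\|_2^2\ \text{ for }\mathsf K_w,\qquad e(\theta)\ge\tfrac12\|d_\theta\|_2^2\ \text{ for }\mathsf K_*,\qquad\|g_\theta\|_2^2\le5e(\theta)\ \text{ for both}.\tag{2}$$

A *weighting* $\rho$ assigns to subject $i$ a function $\rho_i(t)\in[0,1/\kappa]$ that is constant on each of the subject's regular intervals and zero elsewhere. Put $a_{i\theta}(t):=(Ag_\theta)(v,X_i)$ if $t$ lies in a regular interval $(u,v]$ of subject $i$, and $a_{i\theta}(t):=0$ otherwise. Let
$$e_n(\theta):=\frac1n\sum_i\int_0^1(d_\theta g_\theta)(t,X_i)\,dt,\qquad e_\rho(\theta):=\frac1n\sum_i\int_0^1(\rho_ia_{i\theta})(t)\,d_\theta(t,X_i)\,dt.$$

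**Definition 12 (The estimator)**
Using only the covariates and inspection times, choose a weighting $\hat\rho$ that minimizes $\sup_\theta(e_n(\theta)/2-e_\rho(\theta))$ up to $1/n$. For $\theta=(\alpha,\alpha')$ put
$$\Gamma(\alpha,\alpha'):=\frac1n\sum_i\Big[(\hat\rho_ia_{i\theta})(T_i)-\int_0^1(\hat\rho_ia_{i\theta})(t)\,\frac{f_\alpha+f_{\alpha'}}2(t,X_i)\,dt\Big].$$
Let $\hat\alpha\in\mathcal N(B)$ minimize $\sup_{\alpha'\in\mathcal N(B)}\Gamma(\alpha,\alpha')$ up to $1/n$.

The contrast $\Gamma$ is observable, because $\hat\rho_ia_{i\theta}$ is constant between inspections. Choosing weights by balancing, without estimating a density, is an idea from causal inference (cf. [HW]). Pairwise comparison of candidates follows Birgé [Bi]. We do not address efficient computation.

Let $\rho^*$ be the unknown weighting with value $1/q_j$ on the $j$-th regular interval. Lemma 1 gives $\mathbb Ee_{\rho^*}(\theta)=e(\theta)$. For $\theta=(\alpha_0,\alpha)$ let
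$$Z(\alpha):=\frac1n\sum_i\Big[(\hat\rho_ia_{i\theta})(T_i)-\int_0^1(\hat\rho_ia_{i\theta})(t)f_{\alpha_0}(t,X_i)\,dt\Big].$$

**Lemma 2 (Decomposition of the error)**
*Let*
$$\Xi_1:=\sup_\theta\Big(|e_n-e|-\frac e2\Big),\quad\Xi_2:=\sup_\theta\Big(|e_{\rho^*}-e|-\frac e4\Big),\quad\Xi_3:=\sup_\alpha\Big(Z(\alpha)-\frac{e(\alpha_0,\alpha)}{16}\Big).$$
*Then $e(\alpha_0,\hat\alpha)\le16(\Xi_1+\Xi_2+2\Xi_3+2/n)$.*

**Proof** We have $e/4-e_n/2\le\Xi_1/2$ and $e_n/2-e_{\rho^*}\le\Xi_1/2+\Xi_2$. The choice of $\hat\rho$ gives $e_{\hat\rho}\ge e/4-W$, where $W:=\Xi_1+\Xi_2+1/n$. Hence for all $\alpha$
$$\Gamma(\alpha_0,\alpha)=Z(\alpha)-\tfrac12e_{\hat\rho}(\alpha_0,\alpha)\le\Xi_3+W/2-e(\alpha_0,\alpha)/16.$$
Since $\Gamma$ is antisymmetric and $e\ge0$,
$$\frac{e(\alpha_0,\hat\alpha)}{16}-\Xi_3-\frac W2\le\Gamma(\hat\alpha,\alpha_0)\le\sup_\alpha\Gamma(\alpha_0,\alpha)+\frac1n\le\Xi_3+\frac W2+\frac1n.\qquad\square$$

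### 2.1 Proof of the upper bounds

We use Theorem 13 of the next section. Take $\mathsf K=\mathsf K_w$ and $d:=f_{\hat\alpha}-f_{\alpha_0}$. By Condition 3 b), the supremum norm and total variation of $d(\cdot,x)$ are at most $C$. Hence $\|d-S_wd\|_p^p\le Cw$ for $p=1,2$. By (1), (2) and Theorem 13 a),
$$\mathbb E\|\hat\alpha-\alpha_0\|_2^2\lesssim r_n+\sqrt{\frac\ell{J^2w}}+w,\qquad\mathbb E\|\hat\alpha-\alpha_0\|_1\lesssim\sqrt{r_n}+\Big(\frac\ell{J^2w}\Big)^{1/4}+w.$$
Choose $w=\ell\vee(\ell/J^2)^{1/3}$ in the first case and $w=\ell\vee(\ell/J^2)^{1/5}$ in the second. Since $\ell\lesssim r_n$, Theorem 7 follows. If the chosen $w$ exceeds $1/2$, the claim is trivial because the loss is bounded.

The upper bounds in Theorems 8 and 9 follow from Theorem 7 and Remark 6. The case $V>n$ is again trivial.

For Theorem 10 use (1), (2) and Theorem 13 b). Take $w=J^{-1}\wedge(nJ^2)^{-1/(2m+5)}$ and $\gamma$ close to $2m/(m+3)$. Then
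$$nJ^2w^2=n\wedge(nJ^2)^{\frac{2m+3}{2m+5}},\qquad\sqrt{w/(nJ^2)}\le(nJ^2)^{-\frac{m+3}{2m+5}},$$
and $2/(2+\gamma)$ is arbitrarily close to $(m+3)/(2m+3)$. □

## 3 A bound for the smoothed error

**Theorem 13**
*Let Conditions 1–3 hold, let $\alpha_0\in\mathcal N(B)$, and use the notation of Theorem 7.*

a) *If $\mathsf K=\mathsf K_w$ with $\ell\le w\le1/2$, then $\mathbb Ee(\alpha_0,\hat\alpha)\lesssim r_n+\sqrt{\ell/(J^2w)}$, with constants as in Theorem 7.*

b) *For ReLU units, $\mathsf K=\mathsf K_*$, fixed $\gamma\in(2m/(m+3),2)$ and all $0<w\le1/J$,*
$$\mathbb Ee(\alpha_0,\hat\alpha)\lesssim(nJ^2w^2)^{-2/(2+\gamma)}+\sqrt{w\ell}/J.$$

The proof rests on the following observation. The time increment of a single unit over a distance $w$ has squared norm $O(w)$, and the increments of $f_\alpha$ are linear in those of the units, up to bounded multipliers. The noise caused by differentiation can therefore be controlled one unit at a time.

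### 3.1 Tools from empirical process theory

Let $\epsilon_i$ be independent random signs. For an iid sample $Y_i\sim P$, independent of the signs, put $R_nu:=n^{-1}\sum_i\epsilon_iu(Y_i)$.

**Definition 14**
A class $\mathcal U$ is *tame* if it is bounded by $C$ and
$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_i\epsilon_is_iu(y_i)\Big|\le C\sqrt V\Big(\sum_is_i^2\Big)^{1/2}$$
for all finite sequences of points $y_i$ and numbers $s_i$. A class $\mathcal S$ is *$w$-thin* if it is bounded by $C$, $N(\eta,\mathcal S)\le(C/\eta)^{CV}$ for $\eta\le1$, and $Ps^2\le Cw$ for all $s\in\mathcal S$.

In our applications these constants never depend on $n$, $J$ or $w$. In the proof of Theorem 13 a) they depend only on $B$ and $\kappa$.

**Lemma 3 (Stability)**
*Tameness and entropy exponents are preserved by sums, products, Lipschitz functions, multiplication by a fixed bounded function, fixed substitutions of the argument, and integration against signed kernels of bounded total variation. Thin classes and $\mathcal N(B)$ are tame.*

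**Proof** For tameness, Lipschitz functions are handled by the contraction principle ([LT], Theorem 4.12), and products by $4uv=(u+v)^2-(u-v)^2$. For a kernel, draw one point from its normalized variation measure at each $y_i$ and apply Jensen's inequality.

For entropy, a kernel is a bounded operator from $L^2(Q')$ to $L^2(Q)$, where $Q'$ is the normalized $Q$-mixture of its variation measures. This is the argument used in [D]. The other operations are immediate.

Dudley's entropy bound with $Q\propto\sum s_i^2\delta_{y_i}$ shows that thin classes and $\mathcal F_0$ are tame. Passing to the absolutely convex hull does not change the supremum in Definition 14. □

The next lemma bounds an offset average, a device related to [LRS].

**Lemma 4**
*If $\mathcal U$ has entropy exponent $\gamma$ and $0<b\le1$, then*
$$\mathbb E\sup_{u\in\mathcal U}\big(|R_nu|-bPu^2\big)_+\le Cb\,(b^2n)^{-2/(2+\gamma)}.$$

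**Proof** Let $\Sigma(r):=\sup\{|R_nu|:Pu^2\le r^2\}$. Theorem 2.1 of [vdV-W2] gives
$$\mathbb E\Sigma(r)\lesssim r^{1-\gamma/2}n^{-1/2}+r^{-\gamma}n^{-1}.$$
The Hoffmann-Jørgensen inequality ([vdV-W], Proposition A.1.6) gives $(\mathbb E\Sigma(r)^2)^{1/2}\lesssim\mathbb E\Sigma(r)+1/n$.

With $r_0:=(b^2n)^{-1/(2+\gamma)}$ it follows that $\mathbb E\Sigma(2^lr_0)^2\lesssim2^{l(2-\gamma)}b^2r_0^4$ for $l\ge0$. Using $(y-a)_+\le y^2/a$, we bound the expectation in the lemma by
$$\mathbb E\Sigma(r_0)+\sum_{l\ge1}\mathbb E\big(\Sigma(2^lr_0)-b4^{l-1}r_0^2\big)_+\lesssim br_0^2\sum_{l\ge0}2^{-l\gamma}.\qquad\square$$

**Lemma 5**
*If $\Phi$ is tame, $\mathcal S$ is $w$-thin and $w\ge\ell$, then*
$$\mathbb E\sup_{\varphi\in\Phi,\,s\in\mathcal S}|R_n(\varphi s)|\le C\sqrt{w\ell}.$$

**Proof** Condition on the sample, with empirical measure $P_n$, and let $\hat v^2:=\sup_sP_ns^2$. Replace $\mathcal S$ by a $(V/n)$-net in $L^2(P_n)$. This costs at most $C\ell$, and the logarithm of the size of the net is at most $Cn\ell$.

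For fixed $s$, the variable $\sup_\varphi|R_n(\varphi s)|$ has mean at most $C\hat v\sqrt{V/n}$. Changing $\epsilon_i$ changes it by at most $C|s(Y_i)|/n$, so it is sub-Gaussian about its mean with parameter $C\hat v/\sqrt n$. Taking the maximum over the net gives
$$\mathbb E_\epsilon\sup_{\varphi,s}|R_n(\varphi s)|\le C(\hat v\sqrt\ell+\ell).\tag{3}$$
Symmetrization and (3) with $\Phi=\mathcal S$ yield $\mathbb E\hat v^2\le C(w+\sqrt{\ell\,\mathbb E\hat v^2}+\ell)$. Thus $\mathbb E\hat v^2\le Cw$, and we take expectations in (3). □

### 3.2 A maximal inequality for the contrast

**Definition 15**
A random vector $(\zeta,\tau,\tau',X)\in\{0,1\}\times\mathcal T^2\times\mathcal X$ is *admissible* if
$$P\big(\zeta=1,\ (\tau,X)\in\cdot\,\big)\le(4e^B/\kappa)\,\mu.$$
For a family $u=(u_\theta)$ of functions on $\mathcal T\times\mathcal X$ put
$$\Omega(u):=\sup\ \mathbb E\sup_\theta\Big(\big|R_n[\zeta\,\varphi_\theta(\tau',X)\,u_\theta(\tau,X)]\big|-\frac\kappa{96}e(\theta)\Big).$$
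The outer supremum is over admissible distributions and over the two choices $\varphi_\theta\equiv1$ and $\varphi_\theta=d_\theta$.

**Proposition 16**
$\ \mathbb Ee(\alpha_0,\hat\alpha)\le C\big(\Omega(g)+\Omega(\dot g/J)+1/n\big)$, *where $C$ depends only on $\kappa$.*

**Proof** We bound the three terms in Lemma 2, beginning with $\Xi_3$. Given all covariates and inspection times, $\hat\rho$ is fixed, and the summands of $Z$ are independent and centered by Condition 1. We symmetrize conditionally.

Given all the variables, the resulting expectation over the signs is convex and even in each factor $\hat\rho_i(T_i)$. These factors may therefore be replaced by $1/\kappa$, which gives
$$\mathbb E\Xi_3\le\mathbb E\sup_\theta\Big(\frac2\kappa\big|R_n[\zeta\,(Ag_\theta)(v,X)]\big|-\frac{e(\theta)}{16}\Big).\tag{4}$$
Here $\zeta$ indicates that $T$ lies in a regular interval, and $v$ is the right endpoint of that interval. Regular intervals have length at most $2/J$, and $f_{\alpha_0}\le e^B$. By Condition 2, the conditional sub-density of $v$ on $\{\zeta=1\}$ given $X$ is at most $2e^B/\kappa$.

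Given $v\in I_j$, draw $\tau_1$ uniformly from $I_j$, and draw $\tau_2$ from the density $2J^2(t-(j-1)/J)$ on $I_j$. Integration by parts shows
$$(Ag)(v)=\mathbb E\Big[g(\tau_1)+\frac{\dot g(\tau_2)}{2J}-\frac{\dot g(v)}J\ \Big|\ v\Big].$$
Each of $\tau_1,\tau_2,v$ is an admissible choice of $\tau$. Apply Jensen's inequality in (4) and split the offset into three equal parts. This gives $\mathbb E\Xi_3\le(2/\kappa)(\Omega(g)+2\Omega(\dot g/J))$.

The summands of $e_{\rho^*}(\theta)$ are iid with mean $e(\theta)$. Symmetrize, write the time integral as an expectation over an independent uniform time $\tau'$, and apply Jensen's inequality. The preceding argument, with $\tau'$ in place of $T$ and $\varphi_\theta=d_\theta$, gives the same bound for $\mathbb E\Xi_2$.

Finally, $\mathbb E\Xi_1\le2\Omega(g)$ follows in the same way, with $\zeta=1$ and $\tau=\tau'$ uniform. □

### 3.3 Proof of Theorem 13

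By Lemma 3, the functions $\zeta\varphi_\theta(\tau',X)g_\theta(\tau,X)$ form a tame class, so $\Omega(g)\lesssim\sqrt{V/n}$. They also inherit any entropy exponent $\gamma$ of $\mathcal N(B)$. Their second moments are at most $Ce(\theta)$ by (2), so Lemma 4 gives $\Omega(g)\lesssim n^{-2/(2+\gamma)}$. It remains to bound $\Omega(\dot g/J)$.

**a)** We have $w\,\partial_t\mathsf K_wf_\alpha(t)=S_wf_\alpha(t)-S_wf_\alpha(t-w)$. The part of this function outside $[w,1-w]$ is a member of a tame class times a fixed $w$-thin indicator.

On $[w,1-w]$ the function is the average over $y\in[0,w]$ of $f_\alpha(t_1)-f_\alpha(t_2)$, where $t_1=t+y$ and $t_2=t_1-w$. For $\alpha=\sum c_lh_l$,
$$f_\alpha(t_1)-f_\alpha(t_2)=\Big(\int_0^1f_\alpha(t_1)^pf_\alpha(t_2)^{1-p}dp\Big)\Big(\sum_lc_l\big(h_l(t_1)-h_l(t_2)\big)-\int_{t_2}^{t_1}e^\alpha\Big).$$
Fix $y$. The first factor is tame by Lemma 3. The differences $h(t_1)-h(t_2)$ form a $w$-thin class, since Condition 3 b) gives $\int|h(t_1)-h(t_2)|\,dt\le2w$ for every $x$. The last integral is a member of a tame class times the constant $w$, which is also $w$-thin.

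Thus $w\dot g_\theta$ is an average of sums $\sum c_l\varphi_ls_l$ with $\sum|c_l|\le C$, tame $\varphi_l$ and $w$-thin $s_l$. We absorb $\varphi_\theta$ into the tame factor and $\zeta$ into the thin factor, and drop the offset. Lemma 5 gives
$$\Omega(\dot g/J)\lesssim\frac{\sqrt{w\ell}}{Jw}=\sqrt{\frac\ell{J^2w}}.$$

**b)** Here $\dot f_\alpha=f_\alpha\dot\alpha-f_\alpha e^\alpha$, and $\dot\alpha$ is a combination of half-space indicators of weight at most $B$. Moreover,
$$\partial_t\mathsf K_*f=\dot f-4\cdot1_{\{t>3/4\}}\big(f\circ\pi+\pi\cdot(\dot f\circ\pi)\big).$$
Hence $\dot g_\theta=\sum c_l\varphi_lh_l$ with $\sum|c_l|\le C$. The $\varphi_l$ are Lipschitz in $t$, and both they and their derivatives range over tame classes. Each $h_l$ equals $h$ or $1_{\{t>3/4\}}\,h\circ\pi$, where $h$ is a half-space indicator or the constant 1.

Extend $g_\theta$ and $\varphi_l$ evenly, and $h_l$ oddly, to negative times. Then
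$$\dot g_\theta(t)=\frac{g_\theta(t)-g_\theta(t-w)}w+\frac1w\int_0^w\big(\dot g_\theta(t)-\dot g_\theta(t-y)\big)dy.\tag{5}$$
The first numerator ranges over a class with entropy exponent $\gamma$, and its squared norm is at most $Ce(\theta)$. Assign the whole offset to this term and apply Lemma 4 with $b=cJw$. Its contribution to $\Omega(\dot g/J)$ is $O((nJ^2w^2)^{-2/(2+\gamma)})$.

For the second term of (5) write
$$(\varphi h)(t)-(\varphi h)(t-y)=\varphi(t)\big(h(t)-h(t-y)\big)+y\,h(t-y)\int_0^1\dot\varphi(t-py)\,dp.$$
For fixed $y\le w$, both summands are products of a tame factor and a $(w\vee\ell)$-thin factor. By Lemma 5, the contribution is $O((\sqrt{w\ell}+\ell)/J)$. Since $Jw\le1$, the terms $\ell/J$ and $n^{-2/(2+\gamma)}$ are absorbed by the first contribution. □

## 4 Lower bounds

We use the uniform schedule throughout. Let $\mathrm{KL}(\alpha,\alpha')$ be the Kullback–Leibler divergence for one observation.

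**Lemma 6**
*Let $|\alpha|,|\alpha'|\le B$. Then $\mathrm{KL}(\alpha,\alpha')\le C\|\alpha-\alpha'\|_2^2$. If $F:=F_\alpha-F_{\alpha'}$ vanishes outside the middle thirds of the $I_j$, then also $\mathrm{KL}(\alpha,\alpha')\le CJ^2\|F\|_2^2$. The constant depends only on $B$.*

**Proof** We bound KL by the $\chi^2$-divergence. By (1), the first inequality holds for the observation $(T\wedge1,X)$, and censoring cannot increase the divergence.

Given $X$ and the schedule, any inspection interval with an endpoint in a middle third has probability at least $c/J$. This includes $(U_J,\infty)$. The conditional $\chi^2$-divergence is therefore at most $CJ\sum_jF(U_j,X)^2$, which has mean $CJ^2\|F\|_2^2$. □

We say that a function has *limiting weight* at most $B'$ if it lies in the $L^2(Q)$-closure of $\mathcal N(B')$ for every $Q$. This holds for mixtures of units with total mass at most $B'$, and for pointwise limits of such mixtures. Part b) below uses the familiar Radon transform argument (cf. [MSX]).

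**Lemma 7**
a) *Let $\phi\in C_c^\infty(\mathbb R)$. Then $\phi(a\cdot z+b)$ has limiting weight at most $\|\phi'\|_{L^1}$ for sigmoid units, and at most $C(\|\phi\|_{L^1}+\|\phi''\|_{L^1})$ for radial units.*

b) *Let $m'\in\{k,k+1\}$ and fix $\Psi\in C_c^\infty((0,1)^{m'})$. Let $\Psi_l$ be copies of $\Psi$, rescaled to disjoint cubes of side $r$ in $[0,1]^{m'}$. Then every sum $\beta=\sum_l\pm\Psi_l$ has limiting weight at most $Cr^{-(m'+1)/2}$ for sigmoid units, and at most $Cr^{-(m'+3)/2}$ for ReLU units.*

**Proof** a) For sigmoid units use $\phi(y)=\lim_{\lambda\to\infty}\int\sigma(\lambda(y-u))\phi'(u)\,du$.

For radial units let $\chi_0:=\chi(|\cdot|)$, which is integrable and has positive integral. Every function $\chi_0(a\cdot z+b)$ is a unit. By Wiener's lemma there is $\vartheta\in L^1(\mathbb R)$ with $\hat\vartheta\hat\chi_0=1$ near 0.

Take a smooth dyadic frequency decomposition $\phi=\sum_{l\ge0}\phi_l$. Then $\phi_l$ has spectrum in $[-2^{l+1},2^{l+1}]$, and $\|\phi_l\|_{L^1}\le C4^{-l}(\|\phi\|_{L^1}+\|\phi''\|_{L^1})$. With $\lambda=C2^l$,
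$$\phi_l=\lambda\chi_0(\lambda\,\cdot)*\big(\lambda\vartheta(\lambda\,\cdot)*\phi_l\big).$$
This is a mixture of units of mass at most $C2^l\|\phi_l\|_{L^1}$. Now sum over $l$.

b) For integers $p\ge0$, disjointness of the supports gives $\int|y|^{2p}|\hat\beta(y)|^2dy\le Cr^{-2p}$. Hölder's inequality extends this to real $p\ge0$. Fourier inversion in polar coordinates gives
$$\beta(z)=\int_{\|\omega\|=1}\phi_\omega(\omega\cdot z)\,d\omega,\qquad\hat\phi_\omega(\lambda)=c|\lambda|^{m'-1}\hat\beta(\lambda\omega).$$
By Plancherel's theorem, $\int\|\phi_\omega^{(j)}\|_{L^2}^2\,d\omega\le Cr^{-(2j+m'-1)}$ for $j=0,1,2$.

Multiply $\phi_\omega$ by a fixed smooth cutoff equal to 1 on $[-\sqrt{m'},\sqrt{m'}]$. The new profiles satisfy $\int\|\phi_\omega^{(j)}\|_{L^1}d\omega\le Cr^{-j-(m'-1)/2}$. For sigmoid units apply a). For ReLU units use $\phi(y)=\int(y-u)_+\phi''(u)\,du$. □

### 4.1 Proof of the lower bounds in Theorems 8–10

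*Short oscillations.* Consider sigmoid or radial units. Let $k'\in\{1,k\}$, and let $X$ be uniform on the first $k'$ coordinate vectors $x^1,\dots,x^{k'}$.

If $w\le1/(3J)$, the middle thirds contain at least $1/(6w)$ disjoint intervals of length $w$. Form $s$ groups of $L\ge64$ such intervals, where $sL\le1/(6w)$. Fix a nonzero $\phi_0\in C_c^\infty(0,1)$ with integral zero, and put $\phi:=\log(1+(b/s)\phi_0)$ for a small constant $b$. For $\xi\in\{1,\dots,L\}^{s\times k'}$ define
$$\alpha_\xi(t,x):=\sum_{i=1}^s\phi\big((t-a_i\cdot x)/w\big),$$
where $a_i\cdot x^j$ is the left endpoint of interval number $\xi_{ij}$ in group $i$. By Lemma 7 a), $\alpha_\xi$ has limiting weight at most $B$ if $b$ is small.

The difference $H_{\alpha_\xi}-H_{\mathbf 0}$ vanishes outside the selected intervals and is $O(w/s)$. By Lemma 6, $\mathrm{KL}(\alpha_\xi,\mathbf 0)\lesssim J^2w^3/s$.

At most $2^{sk'}L^{sk'/2}$ arrays differ from a given one in fewer than half of the entries. A greedy choice therefore gives at least $(\sqrt L/2)^{sk'}$ arrays, any two of which differ in at least half of the entries. These satisfy $\|\alpha_\xi-\alpha_{\xi'}\|_p^p\gtrsim ws^{1-p}$. Fano's lemma ([Ts], Chapter 2) gives
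$$\mathcal M_p(n,J)\gtrsim ws^{1-p}\qquad\text{if }\ nJ^2w^3\le c\,s^2k'\log L.\tag{6}$$

For $p=2$ take $s=1$, $L=\lfloor1/(6w)\rfloor$ and
$$w=c'\Big(\frac{k'\log(en/k')}{nJ^2}\Big)^{1/3}$$
with $c'$ small. Then $L\ge64$ and $\log L\ge\frac16\log(en/k')$. The requirement $w\le1/(3J)$ holds whenever $Jk'\log(en/k')\le n$.

With $J=1$ and $k'=k$, this proves the first lower bound in Theorem 8. With $k'=1$ it gives the second term in Theorem 9, unless $J\log(en)>n$. In that case the first term dominates.

For $p=1$ and $J=1$ take $k'=k$, $L=64$, $w=c'(k/n)^{1/5}$ and $s=\lfloor1/(384w)\rfloor$ in (6). This completes the proof of Theorem 8.

*Many small bumps.* Let $X$ be uniform on $\mathcal X$. Put $\nu:=(m+1)/2$ for sigmoid units and $\nu:=(m+3)/2$ for ReLU units. In Lemma 7 b) take $m'=m$, a nonzero $\Psi$ with $\Psi(1-t,x)=-\Psi(t,x)$, and a number of cubes of order $r^{-m}$. The functions
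$$\alpha_\xi:=cr^\nu\sum_l\xi_l\Psi_l,\qquad\xi_l=\pm1,$$
have limiting weight at most $B$ for small $c$. By Assouad's lemma ([Ts], Theorem 2.12), $\mathcal M_2\gtrsim r^{2\nu}$ as soon as $n\,\mathrm{KL}\lesssim1$ for each change of a single sign.

The first bound in Lemma 6 gives $\mathrm{KL}\lesssim r^{2\nu+m}$. The choice $r=n^{-1/(2\nu+m)}$ yields the first terms in Theorems 9 and 10.

If $r\le1/(3J)$, we can place the cubes over the middle thirds. By the antisymmetry of $\Psi$, a change of sign alters $H_{\alpha_\xi}$ only on one cube, and there by $O(r^{\nu+1})$. Hence $\mathrm{KL}\lesssim J^2r^{2\nu+m+2}$.

The choice $r=\frac13(nJ^2)^{-1/(2\nu+m+2)}$ is allowed when $J\le n^{1/(2\nu+m)}$, and yields the second term in Theorem 10. For larger $J$ the first term dominates. □

### 4.2 Proof of Theorem 11

We choose an $\alpha_0$ that spends all its weight on one short oscillation. The likelihood then gains more by spending this weight on noise.

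Write $U=U_1$, $\delta=1_{\{T\le U\}}$ and
$$l_\alpha:=\delta\log F_\alpha(U,X)-(1-\delta)H_\alpha(U,X),\qquad L_n(\alpha):=P_n(l_\alpha-l_{\mathbf 0}).$$
For small $\varepsilon>0$ put
$$G:=n^{-\frac{k+1}{2k+1}},\qquad w:=G^{1/3}n^{-\varepsilon},\qquad\eta:=n^{-\frac1{2k+1}-\varepsilon}.$$
Then $w\le\eta$ and $\sqrt{\eta/n}=Gn^{-\varepsilon/2}$.

Choose $b_1,b_2>0$ with $e^{b_1}+e^{-b_2}=2$ and $2(b_1+b_2)=B$, and let
$$\alpha_0(t,x):=b_11_{(1/2,\,1/2+w]}(t)-b_21_{(1/2+w,\,1/2+2w]}(t).$$
Its three jumps have total size $B$, so $\alpha_0$ lies in the $L^2(\mu)$-closure of $\mathcal N(B)$. By Lemma 6, for every $\alpha$,
$$\mathbb EL_n(\alpha)\le\mathbb EL_n(\alpha_0)=\mathrm{KL}(\alpha_0,\mathbf 0)\lesssim w^3=o(G).\tag{7}$$

*Step 1: $\sup_{\mathcal N(B)}L_n\ge cG$ with probability tending to one.*
Apply Lemma 7 b) in the variable $x$. Take $r=n^{-1/(2k+1)}$, a nonzero $\Psi$ with integral zero, and a number of cubes of order $r^{-k}$. Since $\sqrt G=r^{(k+1)/2}$, the functions $\alpha_\xi:=a\sqrt G\sum_l\xi_l\Psi_l(x)$ have limiting weight at most $B$ for a small constant $a$.

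Let $Y:=\delta U/(e^U-1)-(1-\delta)U$. Taylor expansion gives $l_{\alpha_\xi}-l_{\mathbf 0}\ge\alpha_\xi(X)Y-Ca^2G$. Hence
$$\max_\xi L_n(\alpha_\xi)\ge a\sqrt G\sum_l|P_n(Y\Psi_l)|-Ca^2G.$$
The variable $Y$ is bounded and independent of $X$, with $\mathbb EY^2\ge c$. Thus $P_n(Y\Psi_l)$ has mean zero, variance of order $r^k/n$, and fourth moment $O((r^k/n)^2)$. By Hölder's inequality, $\mathbb E|P_n(Y\Psi_l)|\gtrsim\sqrt{r^k/n}$.

The sum over $l$ therefore has mean at least $c\sqrt G$. Its variance is $O(1/n)$ by bounded differences. Taking $a$ small proves the claim.

*Step 2: $\sup_{\mathcal A}L_n\le o_P(G)$, where $\mathcal A:=\{\alpha\in\mathcal N(B):\|\alpha-\alpha_0\|_2^2\le\eta^2w\}$.*
Let $\alpha=\sum c_lh_l\in\mathcal A$ and $I:=[1/2-w,1/2+3w]$. Write $\mathrm{TV}_I$ for total variation in time on $I$. Comparing the means of $\alpha$ and $\alpha_0$ over the four quarters of $I$ gives $\mathbb E\,\mathrm{TV}_I\,\alpha(\cdot,X)\ge B-C\eta$. With $\eta_l:=1-\mathbb E\,\mathrm{TV}_I\,h_l(\cdot,X)\ge0$, it follows that
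$$\sum_l|c_l|\eta_l\le C\eta.$$

Let $s_l:=1_{\{t>1/2\}}$ if $h_l$ is nondecreasing in $t$, and $s_l:=1_{\{t\le1/2\}}$ otherwise. Outside $I$, monotonicity gives $|h_l-s_l|\le1-\mathrm{TV}_I\,h_l(\cdot,x)$.

Let $\tau$ be uniform on $[0,U]$, and let $\mu'$ be the distribution of $(\tau,X)$. Under both $\mu$ and $\mu'$, time is independent of $X$ and $I$ has probability $O(w)$. For either measure we obtain
$$\sum_l|c_l|\int(h_l-s_l)^2\le\sum_l|c_l|(\eta_l+Cw)\le C\eta.\tag{8}$$
The function $\sum c_ls_l$ is constant on each half of $\mathcal T$. Both of its values are $O(\sqrt\eta)$, by (8) and $\|\alpha\|_2\lesssim\sqrt w$.

Now $l_\alpha-l_{\mathbf 0}$ is a uniformly Lipschitz function, vanishing at zero, of
$$H_\alpha(U,X)/U-1=\mathbb E\big[e^{\alpha(\tau,X)}-1\,\big|\,U,X\big].$$
Symmetrization, contraction, Jensen's inequality and a second contraction give
$$\mathbb E\sup_{\mathcal A}|L_n-\mathbb EL_n|\lesssim\mathbb E\sup_{\mathcal A}|R_n\alpha|,$$
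where $R_n$ is based on a sample from $\mu'$.

The differences $h_l-s_l$ range over a class with polynomial covering numbers, so Lemma 4 applies with any $\gamma\in(0,2)$. Write $\alpha=\sum c_ls_l+\sum c_l(h_l-s_l)$ and take $b:=(n\eta)^{-1/2}$. By (8),
$$\mathbb E\sup_{\mathcal A}|R_n\alpha|\lesssim\sqrt{\eta/n}+b\eta+b(b^2n)^{-2/(2+\gamma)}\lesssim\eta^{-\gamma/(2+\gamma)}\sqrt{\eta/n}.$$
This is $o(G)$ for small $\gamma$. Together with (7), it proves Step 2.

Since $1/n=o(G)$, the two steps show that $P(\tilde\alpha\in\mathcal A)\to0$. The risk is therefore at least
$$(1-o(1))\,\eta^2w=(1-o(1))\,n^{-\frac{k+7}{6k+3}-3\varepsilon}.$$
As $\varepsilon$ can be taken arbitrarily small, the theorem follows. □

## References

[Ba] Barron, A.R., (1994), *Approximation and estimation bounds for artificial neural networks*, Machine Learning, **14**, 115–133.

[Bi] Birgé, L., (2006), *Model selection via testing: an alternative to (penalized) maximum likelihood estimators*, Ann. Inst. H. Poincaré Probab. Statist., **42**, 273–325.

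[dAM] del Álamo, M., Munk, A., (2020), *Total variation multiscale estimators for linear inverse problems*, Information and Inference, **9**, 961–986.

[D] Döhler, S., *Consistent hazard regression estimation by sieved maximum likelihood estimators*, Institut für Mathematische Stochastik, Universität Freiburg.

[DR] Döhler, S., Rüschendorf, L., (2002), *Adaptive estimation of hazard functions*, Probab. Math. Statist., **22**, 355–379.

[GJW] Groeneboom, P., Jongbloed, G., Witte, B.I., (2010), *Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model*, Ann. Statist., **38**, 352–387.

[HW] Hirshberg, D.A., Wager, S., (2021), *Augmented minimax linear estimation*, Ann. Statist., **49**, 3206–3227.

[LT] Ledoux, M., Talagrand, M., (1991), *Probability in Banach Spaces*, Springer.

[LRS] Liang, T., Rakhlin, A., Sridharan, K., (2015), *Learning with square loss: localization through offset Rademacher complexity*, Conference on Learning Theory.

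[MSX] Mao, T., Siegel, J.W., Xu, J., (2024), *Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform*, arXiv:2408.10996.

[M] Matoušek, J., (1999), *Geometric Discrepancy*, Springer.

[P] Plancade, S., (2013), *Adaptive estimation of the conditional cumulative distribution function from current status data*, J. Statist. Plann. Inference, **143**, 1466–1485.

[SY] Schick, A., Yu, Q., (2000), *Consistency of the GMLE with mixed case interval-censored data*, Scand. J. Statist., **27**, 45–55.

[S] Siegel, J.W., (2025), *Optimal approximation of zonoids and uniform approximation by shallow neural networks*, Constructive Approximation; arXiv:2307.15285.

[Ts] Tsybakov, A.B., (2009), *Introduction to Nonparametric Estimation*, Springer.

[vdV-W] van der Vaart, A., Wellner, J.A., (1996), *Weak Convergence and Empirical Processes*, Springer.

[vdV-W2] van der Vaart, A., Wellner, J.A., (2011), *A local maximal inequality under uniform entropy*, Electron. J. Statist., **5**, 192–203.

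[WZSCD] Wang, H., Zeng, L., Sun, T., Cho, Y., Ding, Y., (2026), *ICODEN: Ordinary differential equation neural networks for interval-censored data*, arXiv:2602.10303.

[WZ] Wu, Y., Zhou, T., (2026), *Convergence rates for neural-network estimation with current-status data*, arXiv:2606.10119.
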